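# The arithmetic of cumulative bias in fair graph diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Vector Projection debiases a graph diffusion by adding a rank-one term to its time-dependent Laplacian. The statistical parity gap then vanishes in the limit, but the total correction applied along the way is the integral of the gap, which existing fairness guarantees do not control. We determine how large this cumulative bias can be under symmetric attention weights. The answer depends on how well the proportion $\alpha$ of the protected group is approximated by fractions. On $n$ nodes, with both groups above an absolute size, the logarithm of the worst case is of order $n/h$ up to a factor $\log^2(2h)$, where
$$h=\min_{a,b}\Big\{b+\big(n(\alpha-a/b)^2\big)^{1/3}\Big\}.$$
The worst case is therefore $e^{\Theta(n)}$ for rational proportions, $e^{o(n)}$ for irrational ones, and $\exp(n^{6/7+o(1)})$ for almost all. The same quantity is the exact worst-case amplification of errors in the measured gap.

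## 1 Introduction

Many graph neural networks discretize a heat equation whose Laplacian changes from layer to layer (Bodnar et al., 2022). Pérez-Peralta et al. (2026) make such models fair by adding $\gamma zz^\top$ to the Laplacian, where the unit vector $z$ encodes a fairness metric. They call this Fair Vector Projection (FVP). They prove that the bias $|\langle z,x_t\rangle|$ is square integrable and tends to zero, however the Laplacian varies.

Their estimate of the effect of FVP on the model involves another quantity, the *sum* of the biases over all layers, and its size is left undetermined. We ask how large it can be for attention weights. One might expect a polynomial in the number of nodes, since this is the answer for constant weights, and attention without FVP has orbits of polynomial length. The two mechanisms together behave very differently.

**Contributions.** We determine the worst-case cumulative bias of FVP for statistical parity, up to logarithmic factors in the exponent. The result has the following features:

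- **Sharpness:** One parameter $h$ governs both bounds, and the exponents match up to a constant when $h$ is bounded.
- **Arithmetic:** Groups in a simple ratio are the worst case, while typical ratios give the exponent $6/7$.
- **Uniformity:** Neither bound depends on $\gamma$.
- **Robustness:** The bounds also describe the sensitivity of FVP to errors in the measured parity gap.

**Structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 evaluates them for concrete group sizes, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Related work

**Fairness in graphs.** The model and its convergence guarantee are due to Pérez-Peralta et al. (2026). Kariotakis and Konar (2026) alternate the projection that equalizes group means with a fixed propagation step and obtain linear convergence. The phenomenon studied here requires weights that vary.

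**Averaging systems.** Without FVP, our system is a time-varying consensus process. Hendrickx and Tsitsiklis (2013) study such processes through sums of sorted coordinates, and Lemma 3 adapts that idea. Chazelle (2011, 2018) bounds the $s$-energy of averaging systems. His lower bounds repeatedly perturb a subsystem and let it relax, a recursion that we borrow in Lemma 6. These results do not apply to FVP, which is not an averaging operation.

**Products of projections.** In finite dimension, successive projections onto finitely many affine subspaces stay bounded (Aharoni et al., 1984; Meshulam, 1996). For linear subspaces the orbits have uniformly bounded length (Güntürk and Thao, 2023). Bauschke and Tung (2026a,b) extend both theorems. Finiteness of the cumulative bias can be deduced from this literature, and we follow it in cutting an orbit into pieces that use fewer subspaces.

On the quantitative side, Amaldi and Hauser (2005) bound a related iteration through spanned volumes. The recent preprint arXiv:2612.41547 obtains sharp path-length bounds for general weighted projections. It passes to an iteration of projections and bounded pushes, which is also the duality in our Lemma 2.

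These works treat general arrangements, whereas we need both bounds for one specific arrangement. The unit edge normals of a spanning tree span the volume $\sqrt{n/2^{n-1}}$. A bound that pays the inverse of this volume is thus exponential for every $\alpha$, while ours is subexponential for all irrational proportions.

## 3 Background

**Statistical parity.** There are $n$ nodes with a sensitive attribute $Z\in\{0,1\}^n$. The $p$ nodes with $Z_i=1$ are *red* and the others are *blue*. We assume $1\le p\le n/2$ and set
$$\alpha=p/n,\qquad \chi=Z-\alpha\mathbf 1,\qquad z=\chi/\|\chi\|.$$
Then $\langle z,x\rangle$ is a fixed multiple of the difference between the two group means of $x$. Note that $\|\chi\|^2\le n/4$.

**Attention and Fair Vector Projection.** Attention weights are measurable functions $w_{ij}(t)=w_{ji}(t)\ge0$ with $\sum_jw_{ij}(t)\le1$. Their Laplacian is
$$L(t)=\sum_{i<j}w_{ij}(t)(e_i-e_j)(e_i-e_j)^\top .$$
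This is the Laplacian of the sheaf with one-dimensional stalks and restriction maps $\sqrt{w_{ij}}$. The matrix $I-L(t)$ is symmetric and doubly stochastic. FVP with strength $\gamma>0$ is the system
$$\dot x_t=-\big(L(t)+\gamma zz^\top\big)x_t. \tag{1}$$

## 4 Cumulative bias and the group proportion

The FVP term has norm $\gamma|\langle z,x_t\rangle|$, so the following quantity is the total correction applied to the signal.

**Definition 1 (Cumulative bias).** The cumulative bias of an orbit of (1) is $\gamma\int_0^\infty|\langle z,x_t\rangle|\,dt$. Its supremum over all attention weights and all $\|x_0\|\le1$ is denoted by $K=K_\gamma(n,p)$.

**Definition 2 (Balance scale).** With the minimum taken over integers $b\ge1$ and $0\le a\le b$, set
$$h=h(n,p)=\min\Big\{b+\big(n(\alpha-a/b)^2\big)^{1/3}\Big\}.$$

Taking $b=\lceil n^{1/5}\rceil$ shows that $1\le h\le3n^{1/5}$. Our main result is the following.

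**Proposition 1.** *There are absolute constants $c,C,p_0>0$ such that, for all $\gamma>0$ and $p_0\le p\le n/2$,*
$$c\,\frac nh\;\le\;\log K_\gamma(n,p)\;\le\;C\,\frac nh\log^2(2h).$$
*The upper bound holds for every $p\ge1$.*

The two terms of $h$ have an informal explanation. Bias accumulates through a hierarchy of temporarily isolated sets of nodes, each of which doubles the total. A set with red fraction $a/b$ has at least $b$ nodes. Together, such sets carry an imbalance $J\approx n(\alpha-a/b)^2$, which limits how far FVP can move the groups relative to each other. Under this limit a doubling takes about $J^{1/3}$ new nodes.

The constant $K$ also measures robustness. Suppose the gap is measured with an error $u(t)$, so that the signal follows
$$\dot y_t=-L(t)y_t-\gamma\big(\langle z,y_t\rangle-u(t)\big)z,\qquad y_0=x_0.$$

**Proposition 2.** *The supremum of $\|y_T-x_T\|$ over all times $T$, attention weights and errors $|u|\le\varepsilon$ equals $\varepsilon K$.*

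Both the variation of the weights and the fairness term are needed for this growth.

**Proposition 3.** *For constant weights the cumulative bias is at most $n^3\|x_0\|$. For varying weights and $\gamma=0$, orbits with $\|x_0\|\le1$ have length at most $n^{3/2}$. For $\gamma>0$, the supremum of these lengths is at least $2K/n^2$.*

Finally, the result transfers to discrete layers.

**Proposition 4.** *Let $0<\gamma<1$. Proposition 1 also holds for the supremum of $\gamma\sum_t|\langle z,x_t\rangle|$ over Euler schemes $x_{t+1}=(I-L(t)-\gamma zz^\top)x_t$ with $\|x_0\|\le1$ and $\operatorname{tr}L(t)\le1-\gamma$.*

**Remark 1.** No uniform bound exists for general sheaf Laplacians, or even for constant degree-normalized ones. If the kernel is spanned by $v$ and $\langle v,z\rangle\neq0$, then $x_t\to0$ and $\gamma\int_0^\infty\langle z,x_t\rangle dt=\langle v,x_0\rangle/\langle v,z\rangle$. Slightly perturbing one blue edge of the complete graph makes the denominator arbitrarily small. This is why we keep $\mathbf 1$ in the kernel.

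## 5 Examples

Proposition 1 reduces the size of $K$ to a question of rational approximation.

**Proposition 5.** *As $n\to\infty$, with $\alpha_0\in(0,1/2]$ and $\theta$ fixed, the following estimates hold.*

| Size $p$ of the red group | $\log K$ |
|---|---|
| $\lfloor\alpha_0n\rfloor$, $\alpha_0$ rational | $\Theta(n)$ |
| $\lfloor\alpha_0n\rfloor$, $\alpha_0$ irrational | $o(n)$ |
| $\lfloor\alpha_0n\rfloor$, almost every $\alpha_0$ and every algebraic irrational | $n^{6/7+o(1)}$ |
| $p_0\le p\le\sqrt n$ | $\Theta(n)$ |
| $\lfloor n^\theta\rfloor$, $1/2<\theta\le4/5$ | $n^{(4-2\theta)/3+o(1)}$ |

For $p\ge p_0$, the growth is exponential exactly when $p$ stays within $O(\sqrt n)$ of $na/b$ for fractions of bounded denominator. We always have $\log K\ge cn^{4/5}/3$, and the last row shows that the exponent $4/5$ is attained.

## 6 Conclusion

**Conclusions.** Under symmetric attention, FVP has finite cumulative bias, uniformly in the depth and in $\gamma$. The best possible bound is superpolynomial, and its exponent is decided by the arithmetic of the group sizes.

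**Limitations and future work.** The lower bound lets an adversary choose weights on the complete graph, and it needs very long times. Indeed, the bias accumulated up to time $T$ is at most $\sqrt{\gamma T/2}\,\|x_0\|$, by the square-integrability estimate of Pérez-Peralta et al. (2026). We have not optimized $c$, $C$ or $p_0$. The factor $\log^2(2h)$ and the case of a prescribed sparse graph remain open.

## Impact statement

These results limit what can be guaranteed for a fairness processor uniformly over attention weights and depth. They are not evidence that trained, shallow networks reach the worst case.

## A Proofs of Section 4

We write $x(U)=\sum_{i\in U}x_i$. For a partition $\pi$ of the nodes, $A_\pi$ is the orthogonal projection that averages over each block. The *imbalance* of $\pi$ is
$$J(\pi)=\|A_\pi\chi\|^2=\sum_{B\in\pi}\chi(B)^2/|B|.$$
It does not decrease under refinement. Since $n\chi(B)$ is an integer, it is either zero or at least $n^{-3}$. Put $J_+=\max(J,n^{-3})$.

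Let $W_\pi$ be the span of $\chi$ and of the vectors $e_i-e_j$ with $i,j$ in a common block. Let $P_\pi$ be the orthogonal projection onto $W_\pi$, and let $\Pi_\pi=I-P_\pi$. Then
$$\Pi_\pi x=A_\pi x-\frac{\langle A_\pi\chi,x\rangle}{J(\pi)}A_\pi\chi, \tag{2}$$
with the last term omitted if $J(\pi)=0$. The partition into singletons is $\pi_{\min}$ and the one-block partition is $\pi_{\max}$.

We will use the following chain rule. If $\Phi$ is a finite convex function and $x_t$ is locally Lipschitz, then for almost every $t$ we have $\frac d{dt}\Phi(x_t)=\langle y,\dot x_t\rangle$ for every subgradient $y$ at $x_t$. This holds because $t'\mapsto\Phi(x_{t'})-\langle y,x_{t'}\rangle$ is minimal at $t$.

### A.1 The upper bound

We first measure the effect of merging two blocks.

**Lemma 1.** *Let $\tau'$ arise from $\tau$ by merging blocks $B\ni i$ and $B'\ni j$, and let $g=(e_i-e_j)/\sqrt2$. Then for all $x$,*
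$$\|P_{\tau'}x\|\le\omega\big(\|P_\tau x\|+|\langle g,x\rangle|\big),\qquad \omega^2=2\min(|B|,|B'|)\frac{J_+(\tau)}{J_+(\tau')}.$$

*Proof.* Let $v=\Pi_\tau g$. If $v=0$, then $P_{\tau'}=P_\tau$ and we are done. Otherwise put $\rho=\|P_\tau x\|$ and $s=|\langle g,x\rangle|$. We have
$$\|P_{\tau'}x\|^2=\rho^2+\frac{\langle v,x\rangle^2}{\|v\|^2},\qquad|\langle v,x\rangle|\le s+\rho\sqrt{1-\|v\|^2},$$
so $\|P_{\tau'}x\|\le(\rho+s)/\|v\|$.

The operator $A_\tau-A_{\tau'}$ projects onto the line through $A_\tau g$. Hence $\langle A_\tau g,\chi\rangle^2=\|A_\tau g\|^2(J(\tau)-J(\tau'))$. By (2) and $v\ne0$, we get $\|v\|^2=\|A_\tau g\|^2J_+(\tau')/J_+(\tau)$. Finally, $\|A_\tau g\|^2=\frac12(1/|B|+1/|B'|)$. ∎

Next we replace the flow by products of projections. A *word* is a sequence $g_1,\dots,g_T$ whose letters are $z$ or *edges* $(e_i-e_j)/\sqrt2$. Its orbits and their costs are
$$x_t=x_{t-1}-\langle g_t,x_{t-1}\rangle g_t,\qquad \text{cost}=\sum_{t:\,g_t=z}|\langle z,x_{t-1}\rangle|.$$
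A word *generates* the partition into the connected components of its edges. If this partition refines $\pi$, then $\Pi_\pi x_t$ is constant and the cost depends only on $P_\pi x_0$. Let $D(\pi)\in[1,\infty]$ be the least constant such that
$$\text{cost}\le D(\pi)\big(\|P_\pi x_0\|-\|P_\pi x_T\|\big) \tag{3}$$
for all orbits of words generating $\pi$. Clearly $D(\pi_{\min})=1$. Lemma 4 will show by induction that every $D(\pi)$ is finite.

A *pushed orbit* is a sequence $y_t=y_{t-1}-\langle g_t,y_{t-1}\rangle g_t+u_tz$, where $|u_t|\le1$ and $u_t=0$ at edges.

**Lemma 2.**

1. *$K\le D(\pi_{\max})$.*
2. *The cost of a word from a unit vector is at most $\|y_T\|$ for some pushed orbit of the reversed word with $y_0=0$.*
3. *Pushed orbits of a word generating $\tau$ satisfy $\|P_\tau y_T\|\le\max(\|P_\tau y_0\|,D(\tau))$.*

*Proof.* We may assume that the constants involved are finite. Let $\Psi(x)$ be the supremum of the costs of all words from $x$. Appending edges does not change a cost, so $\Psi$ is a seminorm bounded by $D(\pi_{\max})\|\cdot\|$. For each letter $g$,
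$$\Psi(x-\langle g,x\rangle g)\le\Psi(x)-\mathbb 1(g=z)\,|\langle z,x\rangle|. \tag{4}$$
A subgradient $y$ at $x$ therefore satisfies $\langle g,y\rangle\langle g,x\rangle\ge\mathbb 1(g=z)|\langle z,x\rangle|$. Along (1) this gives $\frac d{dt}\Psi(x_t)\le-\gamma|\langle z,x_t\rangle|$, which proves part 1.

If $y_t$ is a pushed orbit and $x_t$ is an orbit of the reversed word, telescoping gives
$$\langle y_T,x_0\rangle=\langle y_0,x_T\rangle+\sum_tu_t\langle z,x_{T-t}\rangle.$$
The maximum of the last sum over the pushes is the cost, which proves part 2. For a unit vector $x_0\in W_\tau$, the right side is at most $\|P_\tau y_0\|\|x_T\|+D(\tau)(1-\|x_T\|)$. This proves part 3. ∎

An induction that splits one block at a time takes $n-1$ steps, so it cannot give a subexponential bound if each step loses a constant. We will split off many nodes at once.

Let $\tau$ refine $\pi\neq\pi_{\min}$. Inside each block of $\pi$, choose a largest block of $\tau$. The other blocks of $\tau$, and their nodes, are *light*. Let $\ell(\tau,\pi)$ be the number of light nodes and $m(\tau,\pi)$ the largest size of a light block. Set
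$$M=M(\pi)=\big\lfloor\min\big(J(\pi)^{1/3},h\big)\big\rfloor.$$
Call $\tau$ *deep* in $\pi$ if $\ell(\tau,\pi)>M/128$ or $\tau=\pi_{\min}$, and *shallow* otherwise. In particular, $\pi$ itself is shallow.

**Lemma 3.** *Let $y_0,\dots,y_T\in W_\pi$ be a pushed orbit of a word generating a refinement of $\pi$, with $\|y_t\|\le r$ for all $t$. Suppose that either*

*(a) $y_0=0$, or*

*(b) the word generates $\pi$, and every edge step averages two values that differ by at most $rh^{-3/2}$.*

*Then $\|\Pi_\tau y_t\|\le r/2$ for all $t$ and all shallow $\tau$.*

*Proof.* The idea is that a large imbalance leaves FVP little room to move, so an approximate maximum principle survives. If $M=0$, only $\pi$ is shallow and the claim is trivial. Assume $M\ge1$ and $r>0$, and put $\sigma=rM^{-3/2}$.

Write uniquely $y_t=\tilde y_t+s_t\chi$ with $A_\pi\tilde y_t=0$. Then $|s_t|\le r/\sqrt{J(\pi)}\le\sigma$. A sum $\tilde y_t(U)$ can change only at an edge that crosses from $U$ to its complement.

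Let $\phi(k)=2\sigma k(2M-k)$. We claim that $\tilde y_t(U)\le\phi(|U|)$ whenever $|U|\le M$. Otherwise, choose $(t,U)$ maximizing the positive difference. The set $U$ is nonempty. Also $|U|<M$, because a set of size $M$ has sum at most $\sqrt M\,r+M\sigma\le\phi(M)$.

Let $k=|U|$, $i\in U$ and $j\notin U$. Comparing $U$ with $U\setminus\{i\}$ and $U\cup\{j\}$ gives
$$\tilde y_{t,i}-\tilde y_{t,j}\ge2\phi(k)-\phi(k-1)-\phi(k+1)=4\sigma,$$
so $y_{t,i}-y_{t,j}\ge3\sigma$. An edge step leaves its endpoints equal, so step $t$ does not cross $U$. Hence $(t-1,U)$ is also a maximizer, and so on down to time $0$. In case (a) this contradicts $\tilde y_0=0$.

In case (b), $rh^{-3/2}\le\sigma$, so step $t+1$ cannot cross $U$ either. The maximizer therefore propagates forward too, and no edge of the word crosses $U$. Then $U$ is a union of blocks of $\pi$ and $\tilde y_t(U)=0$, a contradiction.

Applying the claim to singletons and to $\pm y_t$ gives $\|\tilde y_t\|_\infty\le4r/\sqrt M$. Since $\tilde y_t$ sums to zero on each block of $\pi$,
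$$\|\Pi_\tau y_t\|^2\le\|A_\tau\tilde y_t\|^2\le\|\tilde y_t\|_\infty\sum_{B\in\tau}|\tilde y_t(B)|\le2\ell(\tau,\pi)\|\tilde y_t\|_\infty^2\le r^2/4.\qquad∎$$

This allows the induction to skip all shallow partitions.

**Lemma 4.** *For $\pi\ne\pi_{\min}$ we have $D(\pi)\le16h^3H$, where*
$$H=\max_{\tau\text{ deep}}\Omega_\tau D(\tau),\qquad\Omega_\tau^2=2m(\tau,\pi)\frac{J_+(\tau)}{J_+(\pi)}.$$

*Proof.* When two blocks of $\tau$ merge inside a block of $\pi$, one of them is light. So Lemma 1 holds with $\Omega_\tau$ in place of $\omega$. We first bound the cost by $2H$ and then obtain the stronger form (3).

*Step 1.* Consider a pushed orbit from $0$ whose edges lie within blocks of $\pi$. Stop it at the first time $T$ when its norm reaches its maximum $Y$, and assume $Y>0$. The last letter is then $z$. Let $t<T$ be minimal such that $g_{t+1},\dots,g_T$ generates a deep partition $\tau$. Since $\Pi_\tau y_t=\Pi_\tau y_T$, we have $\|P_\tau y_t\|<\|P_\tau y_T\|$. By Lemma 2(3), both are at most $D(\tau)$.

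If $t=0$, this gives $Y\le D(\tau)\le H$. Otherwise $g_t$ is an edge that turns $\tau$ into a shallow $\tau'$, and $\langle g_t,y_t\rangle=0$. Lemma 3(a) and Lemma 1 give
$$\tfrac34Y^2\le\|P_{\tau'}y_T\|^2=\|P_\tau y_T\|^2+\|P_{\tau'}y_t\|^2-\|P_\tau y_t\|^2\le\Omega_\tau^2D(\tau)^2.$$
Thus $Y\le2H$. By Lemma 2(2), a word generating $\pi$ costs at most $2H$ from a unit vector.

*Step 2.* Take a word generating $\pi$ and a unit vector $x_0\in W_\pi$. The squared step lengths add up to $\varepsilon=1-\|x_T\|^2\le2(1-\|x_T\|)$. It suffices to bound the cost by $8h^3H\varepsilon$. Step 1 does this if $\varepsilon\ge1/(4h^3)$.

Otherwise Lemma 3(b) applies with $r=1$ and no pushes. Since $\|x_t\|^2\ge3/4$, it gives
$$\|P_{\tau'}x_t\|\ge1/\sqrt2\quad\text{for all }t\text{ and all shallow }\tau'. \tag{5}$$
Suppose $g_{t_0+1},\dots,g_{t_1}$ generates a deep $\tau$, and put $\rho_k=\|P_\tau x_{t_k}\|$. This subword costs at most $D(\tau)(\rho_0-\rho_1)$. We need two cases.

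- Suppose that adding the preceding letter makes $\tau$ shallow. Lemma 1 and (5) give $\sqrt2\,\Omega_\tau\rho_0\ge1$. The cost is then at most $\sqrt2H(\rho_0^2-\rho_1^2)$.
- Suppose that adding the following letter makes $\tau$ shallow, and let $s$ be the length of that step. Then $\sqrt2\,\Omega_\tau(\rho_1+s)\ge1$. Since $(\rho_0-\rho_1)(\rho_1+s)\le\frac12(\rho_0^2-\rho_1^2+s^2)\le\varepsilon/2$, the cost is at most $H\varepsilon$.

Remove from the word its longest deep suffix, possibly empty, together with the edge before it. Repeat until what remains is a deep prefix. The removed suffixes are disjoint and of the first kind, so together they cost at most $\sqrt2H\varepsilon$. The remainder lies in the longest deep prefix of the whole word, which is of the second kind. Edges cost nothing, so the total is at most $3H\varepsilon$. ∎

It remains to count the steps of the induction. This is where the arithmetic enters.

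**Lemma 5.** *Let $\pi_0=\pi_{\max},\dots,\pi_\Lambda=\pi_{\min}$ be a chain with each $\pi_{k+1}$ deep in $\pi_k$, and put $m_k=m(\pi_{k+1},\pi_k)$. For each $t>0$, at most $n/t$ indices have $m_k\ge t$. Moreover, $\Lambda=O\big(\frac nh\log 2h\big)$.*

*Proof.* The blocks of size at least $t$ that occur in the chain form a tree under inclusion. Its leaves are disjoint, so there are at most $n/t$ of them. Each index with $m_k\ge t$ gives a different vertex with at least two children. This proves the first claim.

Call a block *small* if it has at most $h/2$ nodes. By Definition 2, its red fraction $a/b$ satisfies $(\alpha-a/b)^2\ge h^3/(8n)$. Let $\mu_k$ count the nodes in small blocks of $\pi_k$. These sets of nodes increase with $k$, and $J(\pi_k)\ge\mu_kh^3/(8n)$. For every step but the last,
$$\ell(\pi_{k+1},\pi_k)\ge\frac{M(\pi_k)+1}{128}\ge\frac h{256}\Big(\frac{\mu_k}n\Big)^{1/3}. \tag{6}$$

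Discard the last step and the at most $2n/h$ steps with $m_k>h/2$. Also discard the at most $1+\log_2n$ steps at which $\mu_k$ passes between two of the sets $\{0\},[1,2),[2,4),\dots$. At each remaining step all light blocks are small, and $2^j\le\mu_k\le\mu_{k+1}<2^{j+1}$ for some $j$.

For a fixed $j$, the light nodes of these steps all lie in one set of fewer than $2^{j+1}$ nodes. Whenever a node is light, its block at least halves. So it lies in a small light block at most $\log_2h$ times. By (6), the number of steps with this $j$ is at most
$$512\,\frac nh\,(2^j/n)^{2/3}\log_2h.$$
Summing over $2^j\le n$ and using $n/h\ge n^{4/5}/3$ completes the proof. ∎

*Proof of the upper bound in Proposition 1.* Iterate Lemma 4 from $\pi_{\max}$. The ratios of $J_+$ telescope to at most $n^4$. So for some chain as in Lemma 5,
$$K\le D(\pi_{\max})\le n^2\prod_{k<\Lambda}16h^3\sqrt{2m_k}.$$
That lemma also gives
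$$\sum_k\log m_k\le\Lambda\log h+\int_h^\infty\frac n{t^2}\,dt=\Lambda\log h+\frac nh.$$
Hence $\log K\le C\frac nh\log^2(2h)$. ∎

### A.2 The lower bound

Let $\Phi_\pi(x)$ be the supremum of the cumulative bias from $x$ over attention weights supported within blocks of $\pi$. It is a seminorm, and it is finite by the upper bound. It vanishes on the range of $\Pi_\pi$ and is invariant under permutations that preserve the colours and each block. Write $\hat e_{ij}=(I-zz^\top)(e_i-e_j)$.

**Lemma 6.** *If $\tau$ refines $\pi$, then*
$$\Phi_\pi(x)\ge\Phi_\tau(x)+\Phi_\pi(\Pi_\tau x). \tag{7}$$
*If moreover $i,j$ lie in one block of $\pi$ and $v=\Pi_\tau(e_i-e_j)\ne0$, then $\Phi_\tau(\hat e_{ij})\le\Phi_\pi(v)$.*

*Proof.* Use nearly optimal weights for $\Phi_\tau(x)$ for a long finite time. Then use the constant weight $1/n$ within the blocks of $\tau$, which brings the state arbitrarily close to $\Pi_\tau x$. Continuity of $\Phi_\pi$ gives (7).

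Let $\kappa$ be the partition whose only nontrivial block is $\{i,j\}$. Then $\Pi_\kappa v=v-\theta\hat e_{ij}$, where $\theta=\|v\|^2/\|\hat e_{ij}\|^2\in(0,1]$. Applying (7) first with $\kappa$ and then with $\tau$ gives
$$\Phi_\pi(v)\ge\Phi_\pi(v-\theta\hat e_{ij})\ge\theta\,\Phi_\tau(\hat e_{ij})+(1-\theta)\Phi_\pi(v).\qquad∎$$

The next lemma supplies the gain. It finds a vector whose value under $\Phi_\pi$ is far smaller than its $\ell_1$ norm would suggest.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $N_1=\nu\le N_2\le N_3=\nu^3$ be positive integers, with $N_2$ even. Let $U=U_1\cup U_2\cup U_3$ be a disjoint union, where $U_k$ has $N_k$ nodes of each colour. Suppose that $U$ lies in one block of $\pi$. Suppose also that $\pi$ has a refinement $\tau$ with $J(\tau)\le14\nu^3$ in which all nodes of $U$ are singletons.*

*Put $\Theta=\max_{i,j\in U}\Phi_\pi(\hat e_{ij})$. Then there is a zero-sum vector $X$ supported on $U$ such that $\Phi_\pi(X)\le C_0\sqrt\nu\,\Theta$ and the entries of $X$ on some $N_2/2$ blue nodes add up to $\sqrt{N_2}/4$.*

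*Proof.* The idea is to join $X$ to a slightly larger multiple of itself by a path along which $\Phi_\pi$ can barely increase. The path is modelled on a regenerative heat engine: red and blue values slide past each other so that their fluxes cancel. It need not be an orbit of (1).

*Step 1: subgradients.* Let $V$ be the range of $\Pi_\tau$. Let $y\in V$ be a subgradient of $\Phi_\pi|_V$ at $x\in V$. For $i,j\in U$, put $g=\Pi_\tau(e_i-e_j)$. By (7),
$$y_i-y_j=\langle y,g\rangle\le\Phi_\pi(g)\le\Theta.$$
If $x_i>x_j$, merging $i$ and $j$ in $\tau$ projects $x$ to $x-\theta g$ for some $\theta>0$. By (7) this does not increase $\Phi_\pi$, so $y_i\ge y_j$. Thus $y$ is ordered like $x$ on $U$, and its oscillation there is at most $\Theta$.

*Step 2: a family of states.* For $|\beta|\le1/2$, let $Q_\beta:[0,1]\to[-1,1]$ be the quantile function of the density $(1+\beta u)/2$. Direct computation gives
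$$\int_0^1Q_\beta=\frac\beta3,\qquad\partial_\beta Q_\beta=\frac{1-Q_\beta^2}{2(1+\beta Q_\beta)}\in[0,1].$$
Take parameters $s\in\mathbb R$, $d_k>0$ and $|\beta_k|\le1/2$, for $k=1,2,3$. Give the $r$-th red node of $U_k$ the height
$$\xi=d_kN_k\int_{(r-1)/N_k}^{r/N_k}Q_{\beta_k}.$$
Give the $r$-th blue node the same expression with $-\beta_k$ in place of $\beta_k$.

Let $\tilde x$ equal $\xi-s$ on the red nodes of $U$, $\xi+s$ on its blue nodes, and $0$ elsewhere. It sums to zero on each $U_k$. Put $x=\tilde x+2sA_\tau\chi$. On $U$ we have $x=\xi+s(1-2\alpha)$, so $x$ is ordered like $\xi$. Also $x=A_\tau x$. Computing $\langle\chi,x\rangle$ shows that $x\in V$ exactly when
$$\sum_kN_kd_k\beta_k+\lambda s=0,\qquad\lambda=6J(\tau)-3\sum_kN_k. \tag{8}$$
Note that $|\lambda|\le84\nu^3$.

*Step 3: the flux estimate.* We claim that, along a Lipschitz path of parameters satisfying (8),
$$\frac d{dt}\Phi_\pi(x)\le\Theta\sum_k\Big(N_k|\dot d_k-\beta_k\dot s|+2\big(|\dot d_k|+d_k|\dot\beta_k|+|\dot s|\big)\Big) \tag{9}$$
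almost everywhere. Since $y\perp A_\tau\chi$, the left side equals $\langle y,\dot{\tilde x}\rangle$. Fix $k$ and drop it from the parameters. As $\dot{\tilde x}(U_k)=0$, the contribution of $U_k$ is
$$\int\dot{\tilde x}\big(\{i\in U_k:y_i>\theta\}\big)\,d\theta,$$
where $\theta$ ranges over an interval of length at most $\Theta$.

By Step 1, each of these level sets has a threshold $u_0\in[-1,1]$ with $\xi\ge du_0$ inside it and $\xi\le du_0$ on the rest of $U_k$. Its red nodes are therefore those of index $r>r_0$, where $|r_0/N-Q_\beta^{-1}(u_0)|\le1/N$. The sum of $\dot{\tilde x}$ over them is
$$N\int_{r_0/N}^1\big(\dot d\,Q_\beta+d\dot\beta\,\partial_\beta Q_\beta-\dot s\big).$$
Up to an error of at most $|\dot d|+d|\dot\beta|+|\dot s|$, this equals
$$N\int_{u_0}^1\Big[(\dot d\,u-\dot s)\frac{1+\beta u}2+d\dot\beta\,\frac{1-u^2}4\Big]du.$$
The blue nodes give the same expression with $(\beta,s)$ replaced by $(-\beta,-s)$. The two integrals add up to $N(\dot d-\beta\dot s)(1-u_0^2)/2$, which proves (9).

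*Step 4: the cycle.* Put $E_k=N_kd_k^2$. Let $X$ be the state with $s=0$, $\beta_k=0$ and $E_k=1$. It is supported on $U$ and has zero sum. Since $Q_0(t)=2t-1$, the upper half of the blue nodes of $U_2$ has sum $\sqrt{N_2}/4$.

Given numbers with $c_1+c_2+c_3=0$, a *stroke* varies $s$ while keeping
$$N_kd_k\beta_k=c_k-\lambda s\,\mathbb 1(k=3),\qquad\frac{dE_k}{ds}=2\big(c_k-\lambda s\,\mathbb 1(k=3)\big).$$
Along a stroke, (8) holds and $\dot d_k=\beta_k\dot s$. Set $\eta=10^{-3}$, $\sigma=\eta\nu^{-3/2}$ and $\varepsilon=2\eta^2/\nu$. Starting from $X$, perform three moves.

1. Make a stroke from $s=0$ to $s=\sigma$ with $(c_1,c_2,c_3)=\eta\sqrt\nu\,(-2,1,1)$.
2. Make a stroke back to $s=0$ with all $c_k=0$. Now all $\beta_k=0$ and $(E_1,E_2,E_3)=(1-2\varepsilon,1+\varepsilon,1+\varepsilon)$.
3. Raise $E_1$ to $1+\varepsilon$.

Before each stroke, move the $\beta_k$ linearly to the values it requires, keeping $s$ and the $d_k$ fixed. This preserves (8). The path ends at $\sqrt{1+\varepsilon}\,X$.

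Throughout the path, $|E_k-1|\le88\eta^2$ and $|\beta_k|\le86\eta/\sqrt{E_k}\le1/2$. On a stroke, $E_k$ is a polynomial of degree at most two in $s$, and $\beta_k\sqrt{E_k}$ is affine in $s$. Hence $E_k$ and $\beta_k$ have total variation $O(1)$. It follows that $d_k$ and $s$ have size and total variation $O(\nu^{-1/2})$.

The first term of (9) vanishes except in move 3, where it integrates to $O(\varepsilon\sqrt\nu)=O(\nu^{-1/2})$. Therefore
$$\big(\sqrt{1+\varepsilon}-1\big)\Phi_\pi(X)=O(\Theta\nu^{-1/2}).$$
Since $\varepsilon=2\eta^2/\nu$, the lemma follows. ∎

*Proof of the lower bound in Proposition 1.* The plan is to absorb about $n/h$ nearly balanced blocks one at a time, gaining a factor $2$ with each.

Choose a minimizer $a/b$ in Definition 2 with $a/b\le\min(2\alpha,1/2)$. This is possible because otherwise $0/1$ or $1/2$ does at least as well. The bounds $h\le1+(p^2/n)^{1/3}$ and $h\le3n^{1/5}$ together give $h=O(p^{1/4})$.

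Fix an even integer $G\ge(16C_0)^2$, and put $\nu=\lceil h\rceil+G$ and $N_2=G\nu$. Let $b^*$ be the least multiple of $b$ that is at least $N_2$, so that $b^*=O(h)$. Let $q=\lfloor n/(4b^*)\rfloor-1$.

Choose disjoint blocks $B_1,\dots,B_{q+1}$ of size $b^*$ and red fraction $a/b$. They use at most $n/4$ nodes and at most $p/2$ red nodes, and each contains at least $N_2/2$ blue nodes. For $p\ge p_0$ we have $6\nu^3\le p/2$. So a set $U$ as in Lemma 7 can be chosen outside them. The remaining nodes form a block $R$ with $|R|\ge n/2$.

Let $\tau$ consist of the singletons of $U$, the blocks $B_k$, and $R$. The blocks other than $R$ contribute at most $|U|+n(\alpha-a/b)^2\le7\nu^3$ to $J(\tau)$. Since $\chi$ sums to zero and $|R|\ge n/2$, Cauchy–Schwarz shows that $R$ contributes no more than they do. Hence $J(\tau)\le14\nu^3$.

For $0\le k\le q$, let $\pi_k$ have the blocks $S_k=U\cup B_1\cup\dots\cup B_k$, $B_{k+1},\dots,B_{q+1}$ and $R$. Put
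$$\Theta_k=\max_{i,j\in S_k}\Phi_{\pi_k}(\hat e_{ij}).$$

Fix $1\le k\le q$. For $i\in B_k$ and $j\in S_{k-1}$, the vector $v=\Pi_{\pi_{k-1}}(e_i-e_j)$ does not depend on $i,j$. It is nonzero by (2), because $A_{\pi_{k-1}}\chi$ has equal values on $B_k$ and $B_{q+1}$, whereas $A_{\pi_{k-1}}(e_i-e_j)$ does not. Lemma 6 and the triangle inequality give
$$\Theta_{k-1}\le2\Phi_{\pi_k}(v).$$

Apply Lemma 7 to $\pi_k$ and $\tau$. Swap the $N_2/2$ distinguished blue entries of $X$ with blue entries in $B_k$, which does not change $\Phi_{\pi_k}(X)$. The new vector is supported on $S_k$, has zero sum, and has sum $\sqrt{N_2}/4$ on $B_k$. Its image under $\Pi_{\pi_{k-1}}$ is therefore $(\sqrt{N_2}/4)v$. By (7),
$$\Phi_{\pi_k}(v)\le4C_0\sqrt{\nu/N_2}\;\Theta_k\le\Theta_k/4.$$
We conclude that $\Theta_k\ge2\Theta_{k-1}$.

To start the recursion, take blue nodes $i,j\in U$ and $x_0=e_i-e_j=\hat e_{ij}$. Put a constant weight on one edge from $i$ to a red node of $U$, and let $\kappa$ be the partition generated by this edge. Then
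$$\frac d{dt}\langle A_\kappa z,x_t\rangle=-\gamma\|A_\kappa z\|^2\langle z,x_t\rangle.$$
The inner product on the left starts at $1/(2\|\chi\|)\ge n^{-1/2}$ and tends to zero. So $\Theta_0\ge n^{-1/2}$, and
$$K\ge\Theta_q/\sqrt2\ge2^q/\sqrt{2n}.$$
Since $b^*=O(h)$ and $n/h\ge n^{4/5}/3$, the lower bound follows for $p_0$ large enough. ∎

### A.3 The remaining statements

*Proof of Proposition 2.* Let $\mathcal D(T,t)$ be the propagator of (1). Variation of constants gives
$$\langle\xi,y_T-x_T\rangle=\gamma\int_0^Tu(t)\,\langle z,\mathcal D(T,t)^\top\xi\rangle\,dt.$$
By symmetry of the system matrix, $s\mapsto\mathcal D(T,T-s)^\top\xi$ is the orbit of $\xi$ under the reversed weights. Maximizing over $u$ gives $\varepsilon$ times the bias this orbit accumulates up to time $T$. Now take the supremum over unit vectors $\xi$, weights and $T$. ∎

*Proof of Proposition 3.* First let $L$ have all weights positive. Let $y\perp\mathbf 1$ solve $(L+\gamma zz^\top)y=\gamma z$. Then $Ly=\gamma(1-\langle z,y\rangle)z$, and pairing with $y$ shows that $0<\langle z,y\rangle<1$.

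Every proper nonempty level set $U=\{y>\theta\}$ has $(Ly)(U)>0$. Hence $\chi(U)>0$, and so $\chi(U)\ge1/n$. Integrating over $\theta$ gives
$$\max y-\min y\le n\langle\chi,y\rangle\le n^{3/2}/2,$$
and therefore $\|y\|\le n^2/2$.

Along (1) we have $\gamma\langle z,x_t\rangle=-\langle y,\dot x_t\rangle$. For constant $L$, the left side is a sum of at most $n$ real exponentials, so it changes sign at most $n-1$ times. Each interval of constant sign contributes at most $2\|y\|\|x_0\|$. This gives the first claim, which extends to all constant weights by continuity on finite time intervals.

The same identity gives $\gamma|\langle z,x\rangle|\le\frac{n^2}2\|(L+\gamma zz^\top)x\|$ for all $x$. By continuity this holds for all weights, which proves the last claim.

For $\gamma=0$, use the standard potential $\sum_{i<j}|x_i-x_j|\le n^{3/2}\|x\|$. It has the subgradient $y_i=2\operatorname{rank}(x_i)-n-1$. It therefore decreases at a rate of at least $2\sum_{i<j}w_{ij}|x_i-x_j|\ge\|\dot x\|$. ∎

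*Proof of Proposition 4.* Each layer is a convex combination of the identity and the projections $I-gg^\top$, with coefficient $\gamma$ on $g=z$. By (4), $\Psi(x_{t+1})\le\Psi(x_t)-\gamma|\langle z,x_t\rangle|$, which gives the upper bound.

The lower bound used the dynamics only through the stated properties of $\Phi_\pi$, inequality (7) and the estimate of $\Theta_0$. These hold with sums in place of integrals, because small constant weights within the blocks of $\tau$ still drive $x$ to $\Pi_\tau x$. ∎

## B Proofs of Section 5

*Proof of Proposition 5.* By Proposition 1, it suffices to estimate $h$. In the first three rows, $|\alpha-\alpha_0|\le1/n$.

If $\alpha_0=a/b$, then $h\le b+1$. If $\alpha_0$ is irrational, fractions of bounded denominator stay away from it, so $h\to\infty$.

For the third row, suppose that for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $|\alpha_0-a/b|\ge c_\varepsilon b^{-2-\varepsilon}$ for all fractions. This holds for almost every $\alpha_0$ by Borel–Cantelli, and for algebraic irrationals by Roth (1955). Put $B=n^{1/7}$ and fix a small $\varepsilon$.

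Every fraction with $b\le B$ has $|\alpha-a/b|\gtrsim B^{-2-\varepsilon}$, so $h\gtrsim B^{1-\varepsilon}$. Conversely, Dirichlet's theorem gives $b\le B$ with $|\alpha_0-a/b|\le1/(bB)$. The hypothesis forces $b\gtrsim B^{1-\varepsilon}$, so $|\alpha-a/b|\lesssim B^{-2+\varepsilon}$ and $h\lesssim B^{1+\varepsilon}$. Thus $h=n^{1/7+o(1)}$.

Finally, the fraction $0/1$ gives $h\le1+(p^2/n)^{1/3}$, which settles the fourth row. Any fraction closer to $\alpha$ has $b\ge n/(2p)$. For $1/2<\theta\le4/5$, it follows that $h\asymp n^{(2\theta-1)/3}$, which gives the last row. ∎
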